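# Exact Conditions for Canceling Correlated States in the Strong Gaussian Z-Interference Channel and at Costa's Corner Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Gaussian interference channel (IC) and Z-IC with two correlated Gaussian states known noncausally at both transmitters. Earlier work gives sufficient conditions for rate points of the state-free channel to remain achievable. We ask whether the other points are really lost, and prove converses that hold for all codes at finite state powers. For the Z-IC with strictly strong but not very strong interference, the capacity region is unchanged if and only if the states are proportional with one explicit ratio. For the IC in the same regime, the analogous proportionality is necessary, and it is sufficient under an explicit bound on the state power. If, in addition, both receivers see the same total signal power, every nonzero state lowers the sum capacity. When the interference at receiver 2 is weak or absent, Costa's corner point with user 1 at full rate survives if and only if the state correlation meets an explicit threshold.

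## 1 Introduction

An additive Gaussian state known at the transmitters costs nothing on the point-to-point channel [2] or on the multiple access channel (MAC) [3]. In an IC, one codeword may have to serve two receivers that see different states. A dirty paper code designed for one receiver is then mismatched at the other. Inner bounds cannot tell whether the resulting loss belongs to the scheme or to the channel.

Several inner bounds are known. In [4], the IC with a single state was treated by tuning the dirty paper coefficients to one of its two MACs. In [5], conditions for full cancellation were found for two scaled copies of one state. Sun, Duan, Liang and Shamai [1] extended these conditions to correlated states. They achieved part of the sum capacity boundary under strong interference, and observed that correlation does not affect the sum capacity under sufficiently weak interference. The outer bound in these works is the channel without state.

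Losses due to a state have been proved when some transmitter does not know it [7, 8], and when two receivers want the same message [9]. In [6], an outer bound was given for the IC with infinite state powers. Its proof takes one input to be independent of one state component, which we do not assume.

In this paper, we ask two questions about the model of [1] outside the very strong regime: (1) which states leave the *entire* capacity region intact; and (2) whether the sufficient conditions of [1] are ever necessary.

In the strictly strong but not very strong regime, we answer the first question completely for the Z-IC (Theorem 3). For the IC, we answer it except on part of a one-parameter family of state covariances (Theorem 1). When the two received signal powers are equal, even the sum capacity drops under every nonzero state (Theorem 2). For the second question, we show that the Z-IC condition of [1] is necessary along the whole sum capacity boundary for two families of covariances (Theorem 4). At the corner where user 1 has full rate, it is necessary for every covariance (Theorem 5). The last result also covers weak interference, where it shows that the capacity region does depend on the correlation.

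The main step is a structure theorem. At the two corners, and at sum capacity with equal received powers, every optimal code is forced to use the auxiliary variables of MAC dirty paper coding, although receiver 1 is never required to decode message 2. We borrow two techniques. The replacement of nearly Gaussian vectors through optimal transport is due to Polyanskiy and Wu [10]. The use of derivatives in the noise level to study optimal codes follows Bustin et al. [11, 12].

## 2 Channel Model

The outputs over a block of length $n$ are
$$Y_1=X_1+aX_2+S_1+N_1,\qquad Y_2=bX_1+X_2+S_2+N_2,$$
where $a\ne0$, and $b=0$ gives the Z-IC. Symbols $N,N_1,N',\dots$ always denote independent standard Gaussian vectors in $\mathbb R^n$.

The state $S=(S_1,S_2)$ is i.i.d. over time and zero-mean Gaussian, with variances $Q_1,Q_2\ge0$ and correlation coefficient $\rho$. We write $S_2=cS_1+S_2'$, where $S_2'$ is independent of $S_1$ and has variance $Q_2'$. The messages $W_1,W_2$ are uniform, and $W_1,W_2,S$ are independent. The input $X_k$ is a function of $(W_k,S)$ with $\mathbb E|X_k|^2\le nP_k$ and $P_k>0$. Receiver $k$ decodes $W_k$ from $Y_k$.

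Let $\mathcal C$ be the closed capacity region under vanishing average error probability, and let $\mathcal C_0$ be the region without state. Revealing $S$ to the receivers turns it into a time-sharing variable, so $\mathcal C\subseteq\mathcal C_0$. Logarithms are natural, and $C(x)=\frac12\log(1+x)$. Define
$$M=M_1=1+P_1+a^2P_2,\qquad M_2=1+P_2+b^2P_1,\qquad c_0=\frac{a(1+P_2)+bP_1}{M}.$$
We study rate pairs on the line
$$R_1+R_2=\tfrac12\log M, \tag{1}$$
and in particular the two points
$$\mathrm B=\Big(C(P_1),\,C\big(\tfrac{a^2P_2}{1+P_1}\big)\Big),\qquad \mathrm E=\Big(\tfrac12\log\tfrac{M}{1+P_2},\,C(P_2)\Big).$$

## 3 Achievable Scheme and Structure of Optimal Codes

### 3.1 Achievable Scheme

The dirty paper auxiliary variables for the MAC at receiver 1 are
$$U=X_1+\frac{P_1}{M}S_1,\qquad V=X_2+\frac{aP_2}{M}S_1 .$$
A star refers to the *Gaussian model*, in which $X_1,X_2$ are i.i.d. Gaussian with powers $P_1,P_2$, independent of each other and of $S$. Starred informations and variances are per letter. In this model, $(U,V)$ is independent of $S$ given $Y_1$. The following inner bound is essentially that of [1, 4].

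**Proposition 1.** *Suppose $R_1\le C(P_1)$, $R_2\le C(a^2P_2)$ and $R_1+R_2\le\frac12\log M$. Then $(R_1,R_2)\in\mathcal C$ if either*
$$R_2\le I^*(V;Y_2)-I^*(V;S_1), \tag{2}$$
*or*
$$R_2\le I^*(V;U,Y_2)-I^*(V;S_1)\quad\text{and}\quad R_1+R_2\le I^*(U,V;Y_2)-I^*(U,V;S_1). \tag{3}$$
*If the two halves of the block use different powers, the same holds with each bound averaged over the halves.*

*Proof.* The proof is given in Appendix A. ∎

### 3.2 Structure of Optimal Codes

Fix a sequence of codes whose rates tend to $(R_1,R_2)$ and whose error probability tends to zero. Write $\|A\|^2=\frac1n\mathbb E|A|^2$, and $A\approx A'$ if $\|A-A'\|\to0$. We call $A$ *white given $F$*, with power $v>0$, if
$$D\big(P_{A|F}\,\|\,\mathcal N(0,vI)\,|\,P_F\big)=o(n).$$
Equivalently, $\|A\|^2\le v+o(1)$ and $h(A|F)\ge\frac n2\log(2\pi ev)-o(n)$. Adding independent Gaussian noise preserves whiteness. Let $\mathsf W$ be the quadratic Wasserstein distance. Two conditional laws given $F$ are *close* if their expected squared $\mathsf W$-distance is $o(n)$.

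We use four known facts.

**(T1)** If $\gamma$ is Gaussian with covariance at most $vI$, then $\mathsf W^2(\mu,\gamma)\le2vD(\mu\|\gamma)$ [14]. Thus, if $A$ is white given $F$, its conditional law is close to the Gaussian law, and $\mathbb E[A|F]\approx0$.

**(T2)** Suppose $\|A\|,\|A'\|$ are bounded and, given $F$, each of $A,A'$ has an independent $\mathcal N(0,\sigma^2I)$ summand with $\sigma>0$ fixed. If their conditional laws are close, then $h(A|F)=h(A'|F)+o(n)$. This is [10, Corollary 4], applied conditionally and averaged by Cauchy–Schwarz.

**(T3)** If $A$ is white given $F$ with power $v$, and $N$ is independent of $(A,F,O)$, then for fixed $\sigma>0$,
$$I(O;A+\sigma N|F)\le\eta\, I(O;A|F)+o(n),\qquad \eta=\frac{v}{v+\sigma^2}<1 .$$
To see this, scale to $v=1$. The entropy power inequality [15] gives $h(\sqrt\eta A+\sqrt{1-\eta}N|F,O)\ge\eta h(A|F,O)+(1-\eta)h(N)$. Without conditioning on $O$, both conditional entropies equal $h(N)+o(n)$. Subtracting proves the claim.

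**(T4)** Let $N$ be independent of $(A,F)$. The map $v\mapsto h(A+\sqrt vN|F)$ is concave, with derivative $\frac n2\|\mathbb E[N|F,A+N]\|^2$ at $v=1$ [15]. The map $t\mapsto I(A;\sqrt tA+N|F)$ is concave, with derivative $\frac n2\|A-\mathbb E[A|F,\sqrt tA+N]\|^2$ [16].

Fano's inequality, with $S$ and the other message revealed to receiver $k$, gives
$$I(X_k;X_k+N|S)=nR_k+o(n). \tag{4}$$
In particular, if $R_k=C(P_k)$, then $X_k+N$ is white given $S$ with power $1+P_k$.

We consider two properties of a code sequence. Each converse below verifies those that it needs.

**(H1)** For some $v_0>1$, $I(X_2;aX_2+\sqrt{v_0}N|S)=nR_2+o(n)$.

**(H2)** For some $v_1>0$, $aX_2+\sqrt{v_1}N$ is white given $S$ with power $a^2P_2+v_1$.

The information in (H1) is at most $H(W_2)$, so (H1) extends to all noise variances below $v_0$. By (4), it always holds when $a^2>1$.

**Proposition 2.** *Suppose (1) and (H1) hold.*

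*(a) The vector $Y^0=Y_1-S_1$ is white given $S$ with power $M$, and $\mathbb E[X_k|S]\approx0$ for $k=1,2$. Moreover, $U+aV\approx f(W_1,Y_1)$ for some functions $f=f_n$.*

*(b) If (H2) also holds, there are $\hat U\approx U$ and $\hat V\approx V$, obtained by adding independent Gaussian noises of vanishing variance, such that*
$$I(S;\hat U,\hat V|Y_1)=o(n).$$

*Proof.* The proof is given in Appendix B. ∎

Thus the conditional independence that holds in the Gaussian model is inherited, at arbitrarily fine resolution, by every such code. This restricts what receiver 2 can decode.

**Proposition 3.** *Suppose (1), (H1) and (H2) hold.*

*(a) If $R_2=C(P_2)$, then $S_2=c_0S_1$ almost surely.*

*(b) If $R_1=C(P_1)$ and $b^2<1$, then $I^*(V;Y_2)\ge I^*(V;Y_1)$.*

*Proof.* The proof is given in Appendix C. ∎

Without (H2), we can still show that $S_2'$ acts as noise, although both transmitters know it.

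**Proposition 4.** *If $a^2>1$ and $(R_1,R_2)\in\mathcal C$ satisfies (1), then $R_2\le C\big(P_2/(1+Q_2')\big)$.*

*Proof.* The proof is given in Appendix D. ∎

## 4 Strong Interference Regime

In this section, $1<a^2<1+P_1$. For the IC, we label the users so that $M_1\le M_2$, which implies $b^2>1$. For both this IC and the Z-IC, $\mathcal C_0$ is the pentagon given by $R_k\le C(P_k)$ and $R_1+R_2\le\frac12\log M$ [13]. Its sum capacity boundary is the segment BE.

### 4.1 State-Dependent IC

**Theorem 1.** *Let $1<a^2<1+P_1$ and $M_1\le M_2$. If $\mathrm E\in\mathcal C$, and in particular if $\mathcal C=\mathcal C_0$, then $S_2=c_0S_1$. Conversely, $\mathcal C=\mathcal C_0$ if $S_2=c_0S_1$ and*
$$Q_1\Big(1+\frac{a^2-1}{M}-c_0^2\Big)\le M_2-M_1. \tag{5}$$

*Proof.* At E, equation (4) gives (H1) and (H2) with $v_0=v_1=a^2$. Proposition 3(a) proves the first claim.

Now let $S_2=c_0S_1$. Then $Y_2-bU=X_2+\frac{a(1+P_2)}MS_1+N_2$, and $V$ is Costa's auxiliary variable for this channel. Hence the first bound in (3) is at least $C(P_2)$.

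For the second bound, note that $Y_2=bU+V+\frac aMS_1+N_2$ and
$$\operatorname{Var}^*(S_1|U,V)=\frac{Q_1}{1+Q_1(M-1)/M^2}.$$
The bound therefore equals
$$\frac12\log\frac{M_2+c_0^2Q_1}{1+Q_1(M-1+a^2)/M^2}.$$
This is at least $\frac12\log M$ exactly when (5) holds. Proposition 1 then achieves the pentagon. ∎

If $c_0^2\ge1+(a^2-1)/M$, which holds for large $|b|$, then (5) is automatic and Theorem 1 is a complete characterization. At the other extreme, $M_1=M_2$, we have a stronger converse.

**Theorem 2.** *Let $1<a^2<1+P_1$ and $M_1=M_2$. Unless $Q_1=Q_2=0$, the sum capacity is strictly below its state-free value $\frac12\log M$.*

*Proof.* Since $\mathcal C$ is compact, it suffices to show that a code sequence satisfying (1) forces $S=0$. Proposition 2(a) applies at both receivers. Hence $X_1+aX_2+\sqrt vN$ and $bX_1+X_2+\sqrt vN$ are white given $S$ for all $v\ge1$.

We first verify (H2). Define
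$$w_k(v)^2=\limsup_n\frac1n\,\mathbb E\,\mathsf W^2\big(P_{X_k+\sqrt vN|S},\,\mathcal N(0,(P_k+v)I)\big).$$
These quantities are finite and nonincreasing in $v$. The inputs are independent given $S$. Thus, in the first white sum, replacing $X_1+\sqrt vN$ by a Gaussian vector moves the law by at most $w_1(v)$ in this normalized distance. By (T1), the triangle inequality and symmetry,
$$|a|\,w_2\Big(\frac{v+P_1}{a^2}\Big)\le w_1(v),\qquad |b|\,w_1\Big(\frac{v+P_2}{b^2}\Big)\le w_2(v)\qquad(v\ge1).$$
Put $v'=(v+P_1)/a^2$ and $v''=(v'+P_2)/b^2$. Since $|ab|>1$, for large $v$ we have $v'\ge1$ and $v''\le v$. Then
$$|ab|\,w_1(v)\le|ab|\,w_1(v'')\le|a|\,w_2(v')\le w_1(v).$$
Hence $w_1(v)=w_2(v')=0$. By (T2), (H2) holds, and so does its counterpart with the users exchanged.

Apply Proposition 2(b) at both receivers, with independent added noises. This gives $(\hat U,\hat V)$ and a pair $(\hat U',\hat V')$ approximating
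$$U'=X_1+\frac{bP_1}MS_2,\qquad V'=X_2+\frac{P_2}MS_2 .$$
Since $I(S;Y_k)$ and $H(W_1,W_2)$ are $O(n)$, each pair has mutual information $O(n)$ with $(S,W_1,W_2)$. The pairs are independent given this triple, so
$$I(S;\hat U,\hat V,\hat U',\hat V')=O(n).$$
On the other hand,
$$\hat U-\hat U'\approx\frac{P_1}M(S_1-bS_2),\qquad \hat V-\hat V'\approx\frac{P_2}M(aS_1-S_2).$$
A nonzero i.i.d. Gaussian source cannot be reproduced with vanishing distortion at bounded rate. Therefore $S_1=bS_2$ and $S_2=aS_1$. Since $ab\ne1$, we get $S=0$. ∎

Theorem 2 covers every symmetric IC in this regime, however weak or highly correlated the states are.

### 4.2 State-Dependent Z-IC

**Theorem 3.** *Let $b=0$ and $1<a^2<1+P_1$. Then $\mathcal C=\mathcal C_0$ if and only if*
$$S_2=\frac{a(1+P_2)}{1+P_1+a^2P_2}\,S_1\quad\text{almost surely}. \tag{6}$$
*If (6) fails, the point $\mathrm E$ is not in $\mathcal C$.*

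*Proof.* If $\mathrm E\in\mathcal C$, then (4) and Proposition 3(a) give (6). Conversely, under (6) we have $V=X_2+\frac{P_2}{1+P_2}S_2$. The bound (2) is then $C(P_2)$ by [2], and Proposition 1 achieves the pentagon. ∎

For the parameters $P_1=2$, $P_2=0.7$, $a=1.2$ used in [1], the ratio in (6) is about $0.509$. States in this ratio are harmless at any power. Every other pair of states shrinks the region, even if the pair is perfectly correlated.

We next determine the whole surviving part of BE for two families of states.

**Theorem 4.** *Let $b=0$ and $1<a^2<1+P_1$. Suppose $Q_1=0$ or $c=a(1+P_2+Q_2')/M$. Then a point of $\mathrm{BE}$ lies in $\mathcal C$ if and only if $R_2\le C\big(P_2/(1+Q_2')\big)$. In particular, the sum capacity is unchanged if and only if $a^2(1+Q_2')\le1+P_1$.*

*Proof.* Necessity is Proposition 4. In both cases, $V$ is Costa's auxiliary variable for the state $cS_1$ and the noise $S_2'+N_2$. Thus the bound (2) equals $C(P_2/(1+Q_2'))$, which proves sufficiency. The last claim follows because $R_2$ is smallest on BE at B. ∎

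By Proposition 4, no other value of $c$ preserves more of BE for the given $Q_2'$.

## 5 Weak Interference Regime

We now assume $b^2<1$ and allow any $a\ne0$. For $a^2\le1$, the point B is Costa's corner point of $\mathcal C_0$, whose optimality was proved in [10].

**Theorem 5.** *Let $a\ne0$ and $b^2<1$. Then $\mathrm B\in\mathcal C$ if and only if*
$$M_1+a\rho\sqrt{Q_1Q_2}\ \ge\ |a|\sqrt{(M_1+Q_1)(M_2+Q_2)}. \tag{7}$$

*Proof.* In the Gaussian model, $\operatorname{Var}^*Y_k=M_k+Q_k$, and
$$\operatorname{Cov}^*(V,Y_1)=\frac{aP_2}M(M+Q_1),\qquad \operatorname{Cov}^*(V,Y_2)=\frac{P_2}M\big(M+a\rho\sqrt{Q_1Q_2}\big).$$
Comparing squared correlations shows that (7) is equivalent to $I^*(V;Y_2)\ge I^*(V;Y_1)$. The negative square root cannot occur, because the left side of (7) exceeds $-|a|\sqrt{Q_1Q_2}$.

At B, we have $R_2=I^*(V;Y_1|S_1)=I^*(V;Y_1)-I^*(V;S_1)$. Hence (7) implies (2), which proves sufficiency.

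For necessity, by Proposition 3(b) it suffices to verify (H1) and (H2) at B. We follow the argument of [10], conditioned on $S$. Let
$$\phi(t)=\tfrac1nI(X_2;\sqrt t\,aX_2+N|S),\qquad t_0=1/(1+P_1).$$
By (4), $X_1+N_1$ is white given $S$, and it is independent of $X_2$ given $S$. By (T1) and (T2),
$$h(Y_1|S)=h(aX_2+\sqrt{1+P_1}\,N|S)+o(n).$$
Consequently,
$$C(P_1)-o(1)\le\tfrac1nI(W_1;Y_1|S)=C(P_1)+\phi(t_0)-\phi(1)+o(1).$$
Since $\phi$ is nondecreasing and concave, $\phi(t)=\phi(t_0)+o(1)$ for each fixed $t\ge1$. Taking $t=\max(1,a^{-2})$ and using (4) gives $\phi(t_0)\to R_2$. This is (H1) with $v_0=1+P_1$. Since $R_2=C(a^2P_2t_0)$, it also gives (H2) with $v_1=1+P_1$. ∎

For $a=b\in(0,1)$, $P_1=P_2$ and $Q_1=Q_2=Q$, condition (7) becomes $(1-\rho)Q\le M(1-a)/a$. For example, take $a=b=1/4$, $P_1=P_2=16$ and $Q=108$. The sum capacity does not depend on $\rho$ by [1, Corollary 3], but B is achievable exactly when $\rho\ge1/2$.

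**Remark 1.** Theorem 5 includes the strong Z-IC, where (7) is the condition of [1, Theorem 4] at B. It is not a criterion for the sum capacity. Take $a=2$, $b=0$, $P_1=799$, $P_2=50$, $Q_1=4000$ and $Q_2=0$. Both (6) and (7) fail, so both B and E are lost.

Now use the powers $(959,10)$ and $(639,90)$ on the two halves of the block, so that $M=1000$ on each. The averaged bound on $R_1$ in Proposition 1 is $\frac14\log614400$. The averaged bound (2) is
$$-\tfrac14\log\big[(\tfrac1{11}+0.16)(\tfrac1{91}+1.44)\big]>\tfrac14\log2 .$$
Hence the interior point $(\frac14\log500000,\frac14\log2)$ of BE is achievable. Thus [1, Corollary 2], by which an achievable point of BE extends to B, describes the fixed-power scheme used there and does not hold for the capacity region.

## 6 Conclusion

We determined which Gaussian states preserve the capacity region of the Z-IC with $1<a^2<1+P_1$, and which preserve the corner B when $b^2<1$. For the IC with $1<a^2<1+P_1$ and $M_1=M_2$, no nonzero state preserves even the sum capacity. In these cases, the mismatch between the two receivers defeats every code.

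Three questions remain open. Theorem 1 does not decide the case where $M_1<M_2$, $S_2=c_0S_1$ and (5) fails. The surviving part of BE is not determined for general covariances. Finally, our proofs show that the losses are strict but do not evaluate them.

## Appendix A: Proof of Proposition 1

We use Gel'fand–Pinsker binning [17], with a typicality tolerance $\epsilon\ll\delta$. Vectors are called typical if their empirical second moments are within $O(\epsilon)$ of those in the Gaussian model.

1. *Codebooks.* For each $w_1$, draw $e^{n(I^*(U;S_1)+\delta)}$ independent uniform codewords on the sphere of radius $\sqrt{n\operatorname{Var}^*U}$. Do the same for $w_2$ and $V$. If $Q_1=0$, draw one codeword per message.

2. *Encoding.* Each transmitter selects the first codeword in its bin that is typical with $S_1$. They send $U-P_1S_1/M$ and $V-aP_2S_1/M$, or zero on failure. Given $S$, the components of the selected codewords orthogonal to $S_1$ are independent and isotropic. Hence all the variables are jointly typical with probability tending to one.

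3. *Decoding.* Each receiver looks for the unique value of its own message that occurs in a codeword pair typical with its output. Under (2), receiver 2 tests only $V$. Given the state and the selections, the unselected codewords are independent, with densities at most 2 relative to the uniform law for large $n$.

By the union bound, the events "only $U$ wrong", "only $V$ wrong" and "both wrong" at receiver $k$ have vanishing probability, for small $\delta$, if respectively
$$\begin{aligned}R_1&<I^*(U;V,Y_k)-I^*(U;S_1),\\ R_2&<I^*(V;U,Y_k)-I^*(V;S_1),\\ R_1+R_2&<I^*(U,V;Y_k)-I^*(U,V;S_1).\end{aligned}$$
The last bound uses $I^*(U;S_1)+I^*(V;S_1)-I^*(U;V)=I^*(U,V;S_1)$.

For $k=1$, these bounds equal $C(P_1)$, $C(a^2P_2)$ and $\frac12\log M$, because $(U,V)$ is independent of $S_1$ given $Y_1$. Receiver 2 needs only the last two, or (2) if it tests only $V$. The powers are at most $P_k+O(\epsilon)$, so continuity and closure finish the proof. For two halves, draw the halves of each codeword independently and test typicality on each. The exponents then average. ∎

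## Appendix B: Proof of Proposition 2

**Step 1: the output is white.** By Fano's inequality and (H1),
$$h(Y^0|S)=I(W_1;Y_1|S)+h(aX_2+N_1|S)=\tfrac n2\log(2\pi eM)+o(n).$$
Conditional independence of the inputs gives
$$\|Y^0-\mathbb E[Y^0|S]\|^2\le M-\|\mathbb E[X_1|S]\|^2-a^2\|\mathbb E[X_2|S]\|^2 .$$
The maximum entropy bound forces $\mathbb E[X_k|S]\approx0$, and then $Y^0$ is white given $S$. Thus the law of $(S,Y^0,N')$ has divergence $o(n)$ from its law in the Gaussian model.

For a fixed $\sigma\ge0$, define a virtual output $T$ by
$$m=M+\sigma^2,\qquad T^0=Y^0+\sigma N',\qquad T=T^0+\frac mMS_1. \tag{8}$$
For $\sigma=0$, $T$ is $Y_1$. In the Gaussian model, $Y_1-\frac MmT=Y^0-\frac MmT^0$ is independent of $(S,T)$. The divergence bound and Fano's inequality therefore give
$$I(S;Y_1|T)=o(n),\qquad I(S;W_1|T)=o(n). \tag{9}$$

**Step 2: a derivative argument.** Let $T_\epsilon$ be $T$ with the variance of $N_1$ changed to $1+\epsilon$. Suppose that, for some $v>0$ and each small $\epsilon$ of either sign,
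$$h(T_\epsilon|W_1,S)-h(T|W_1,S)=\tfrac n2\log(1+\epsilon/v)+o(n). \tag{10}$$
We claim that $\zeta=\mathbb E[N_1|W_1,S,T]$ satisfies
$$\|\zeta\|^2\to1/v,\qquad \zeta-T^0/m\approx\text{a function of }(W_1,T). \tag{11}$$

By (T4), the derivative $\frac n2\|\zeta\|^2$ lies between the left and right chord slopes in (10). This proves the first assertion.

For the second, put $q=(m/M)^2Q_1$ and $\theta=\frac1m-\frac1{m+q}$. For $\epsilon\ge0$, Step 1 gives
$$h(T_\epsilon|W_1)-h(T_\epsilon|W_1,S)=I(S;T_\epsilon,W_1)\ge I(S;T_\epsilon)=\frac n2\log\frac{m+q+\epsilon}{m+\epsilon}+o(n).$$
By (9), equality holds up to $o(n)$ at $\epsilon=0$. Also, (T4) gives
$$h(T_\epsilon|W_1)-h(T|W_1)\le\tfrac{n\epsilon}2\|\mathbb E[\zeta|W_1,T]\|^2.$$
Combine these relations with (10), let $n\to\infty$, and then let $\epsilon\downarrow0$. We obtain
$$\liminf_n\|\mathbb E[\zeta|W_1,T]\|^2\ge1/v-\theta. \tag{12}$$

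Let $\Delta=T^0/m-T/(m+q)$. If $q=0$, then $\Delta=0$. Otherwise, in the Gaussian model $\Delta$ has variance $\theta$ and is independent of $T$. By Step 1 and (9), it is then white given $(W_1,T)$. In both cases, $\|\Delta\|^2\to\theta$ and $\mathbb E[\Delta|W_1,T]\approx0$.

Since $\Delta$ is a function of $(S,T)$, we have $\mathbb E\langle\zeta,\Delta\rangle=\mathbb E\langle N_1,\Delta\rangle=n\theta$. Hence $\|\zeta-\Delta\|^2\to1/v-\theta$. By (12), the conditional mean of $\zeta-\Delta$ given $(W_1,T)$ carries all of this energy. Thus $\zeta-\Delta\approx\mathbb E[\zeta-\Delta|W_1,T]$, which proves (11).

**Step 3: part (a).** Take $\sigma=0$. By (H1), equation (10) holds with $v=1$. Then $\|\zeta\|^2\to1$, so $\zeta\approx N_1$. Part (a) follows from (11) and the identity
$$U+aV=(1-1/M)Y_1-(N_1-Y^0/M).$$

**Step 4: the virtual output reveals $U$.** Assume (H2), and fix $\sigma>0$ with $1+\sigma^2>v_1$. Then $\Xi=T^0-X_1$ is white given $S$ with power $v=m-P_1$, and (10) holds with this $v$.

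Since $\Xi$ is a function of $(W_1,S,T)$, we have $\mathbb E\langle\zeta,\Xi\rangle=\mathbb E\langle N_1,\Xi\rangle=n$. Hence $\|\zeta-\Xi/v\|^2\to\frac1v-\frac2v+\frac1v=0$. Moreover,
$$\frac\Xi v-\frac{T^0}m=-\frac1v\Big(U-\frac{P_1}mT\Big).$$
By (11), $U$ is approximately a function of $(W_1,T)$.

**Step 5: part (b).** Let $F=(W_1,Y_1)$ and $O=U+\delta N''$, with $\delta>0$ fixed. Since $U$ is a function of $(W_1,S)$,
$$I(O;S|F)=h(O|F)-h(\delta N'').$$
Step 4 gives $h(O|F,T)\le h(\delta N'')+o(n)$. Therefore $I(O;S|F)\le I(O;T|F)+o(n)$.

Now $T=Y_1+\frac{\sigma^2}MS_1+\sigma N'$. If $Q_1=0$, then $I(O;T|F)=0$. Otherwise, $S_1-\frac{Q_1}{M+Q_1}Y_1$ is white given $F$ by Step 1 and Fano's inequality. Then (T3) gives $I(O;T|F)\le\eta I(O;S|F)+o(n)$ with $\eta<1$. In either case, $I(O;S|F)=o(n)$.

This holds for every fixed $\delta$, and hence for some $\delta_n\to0$. Set $\hat U=U+\delta_nN''$. By part (a), $V$ can be estimated from $(F,\hat U)$ with normalized error $e_n\to0$. Choose $\delta_n'\to0$ with $e_n/\delta_n'\to0$, and set $\hat V=V+\delta_n'N'''$. Then
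$$I(S;\hat U,\hat V|Y_1)\le H(W_1|Y_1)+I(S;\hat U|F)+nC\big((e_n/\delta_n')^2\big)=o(n).\qquad∎$$

## Appendix C: Proof of Proposition 3

We show that if the conclusion fails, then $Y_2$ is white even with slightly less noise, which makes decoding impossible.

**Step 1: a distance from the Gaussian model.** A *form* is a fixed linear combination of the inputs, the states and independent Gaussian noises. For lists $A,F$ of forms, define the residual $r_{A|F}=A-\mathbb E^*[A|F]$. Here the linear regression of the Gaussian model is applied to the actual vectors. Let $\hat F$ be $F$ with any entries $U,V$ replaced by $\hat U,\hat V$. Define the finite quantity
$$d(A|F)^2=\limsup_n\frac1n\,\mathbb E\,\mathsf W^2\big(P_{r_{A|F}|\hat F},\,P^*_{r_{A|F}}\big).$$
Computing the residual from $\hat F$ instead of $F$ does not change $d$.

If $L$ is the coefficient matrix of a list $G$ in $\mathbb E^*[A|G,F]$, and $|L|$ is its operator norm, then
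$$d(A|F)\le d(A|G,F)+|L|\,d(G|F). \tag{13}$$
Indeed, $r_{A|F}=r_{A|G,F}+Lr_{G|F}$, and these summands are independent in the Gaussian model. The second is approximately a function of $(\hat G,\hat F)$. Replace the first by a Gaussian vector independent of $(\hat G,\hat F)$, at cost $d(A|G,F)$. Then replace the second, given $\hat F$, at cost $|L|\,d(G|F)$.

**Step 2: the conditional law of the state.** Let $F$ be a sublist of $(U,V)$, and let $T$ be as in (8). We claim that
$$d(T|S_1,F)=0\quad\Longrightarrow\quad d(T|F)=d(S|F)=0. \tag{14}$$

In the Gaussian model, $U-\frac{P_1}mT$ and $V-\frac{aP_2}mT$ are jointly independent of $(S,T)$. Thus $S$ is independent of $F$ given $T$ in that model. For the code, (9) and Proposition 2(b) give
$$I(S;\hat U,\hat V|T)\le I(S;Y_1|T)+I(S,N';\hat U,\hat V|Y_1)=o(n).$$
Together with Step 1 of Appendix B and (T1), this yields $d(S|T,F)=0$.

Assume $d(T|S_1,F)=0$. If $Q_1=0$, then $d(T|F)=0$ at once. Otherwise, applying (13) twice gives
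$$d(T|F)\le|l_1|\,d(S_1|F)\le|l_1l_2|\,d(T|F),$$
where $l_1,l_2$ are the two regression coefficients. Their product is the squared correlation of $S_1$ and $T$ given $F$ in the Gaussian model. It is below one because $T$ contains $N_1$. Thus $d(T|F)=0$, and (13) gives $d(S|F)=0$. This proves (14).

We apply (14) in three cases.

- For $F=(U,V)$ and $T=Y_1$, the residual $r_{T|S_1,F}$ is $N_1$. Hence $d(S|U,V)=0$.
- For $F=U$ and large $\sigma$, the residual is $aX_2+N_1+\sigma N'$. It is white given $S$ by (H2), and independent of $\hat U$ given $S$. Hence $d(S|U)=0$.
- For $F=V$ and $T=Y_1$, the residual is $X_1+N_1$. If $R_1=C(P_1)$, it is white given $(S,\hat V)$. In that case, $d(Y_1|V)=d(S|V)=0$.

**Step 3: a necessary condition for decoding.** Write $N_2=\sqrt{1-\epsilon}\,N_2'+\sqrt\epsilon\,N_2''$ and $Y_2^\epsilon=Y_2-\sqrt\epsilon\,N_2''$. Let $F$ be empty or equal to $U$. Suppose that $R_2>0$, and that a form $A$ satisfies
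$$d(A|F)=d(A|V,F)=0,\qquad d(Y_2^\epsilon|V,F)=0\ \text{ for all small }\epsilon>0. \tag{15}$$
We claim that
$$I^*(V;Y_2|F)\ge I^*(V;A|F). \tag{16}$$

If not, fix a small $\epsilon>0$ with $I^*(V;Y_2^\epsilon|F)<I^*(V;A|F)$. Scalar Gaussian channels are degraded in the order of their signal-to-noise ratios. So some linear combination $A'$ of $A$, $F$ and fresh noise has, in the Gaussian model, the same conditional law given $(V,F)$ as $Y_2^\epsilon$.

By (13) and (15), $d(A'|F)=d(A'|V,F)=0$. The actual laws of $A'$ and $Y_2^\epsilon$ given $(\hat V,\hat F)$ are thus close to the same Gaussian law. They are therefore close to each other, and by convexity of $\mathsf W^2$ they remain close given $\hat F$ alone. Hence $d(Y_2^\epsilon|F)=0$.

By (T2), $Y_2^\epsilon$ minus a linear function of $\hat F$ is white given $\hat F$. Since $W_2$ is independent of $\hat F$, Fano's inequality and (T3) give
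$$nR_2-o(n)\le I(W_2;Y_2|\hat F)\le\eta\,nR_2+o(n)$$
with $\eta<1$. This contradiction proves (16). Note that (1) gives $R_2>0$ in both parts of the proposition.

**Step 4: part (a).** Take $F=U$, $\alpha=P_2/(1+P_2)$, and
$$A=\mathbb E^*[V|S,X_2+N_2,U]=\frac{aP_2}MS_1+\alpha(X_2+N_2).$$
Since $R_2=C(P_2)$, the vector $X_2+N_2$ is white given $(S,\hat U)$. Together with $d(S|U)=0$ and (13), this gives $d(A|U)=0$. Both $A$ and $Y_2^\epsilon$ are combinations of $S,U,V$ and independent noise. Hence $d(S|U,V)=0$ gives the rest of (15).

By (16), $\operatorname{Var}^*(V|Y_2,U)\le\operatorname{Var}^*(V-A)$. But $(Y_2,U)$ is a function of $(S,X_2+N_2,U)$, so this forces $A=\mathbb E^*[V|Y_2,U]$. Comparing the coefficients of $N_2$ and $X_1$ gives $A=\alpha(Y_2-bU)$. The state terms of this identity read $S_2=c_0S_1$.

**Step 5: part (b).** Take $F$ empty and $A=Y_1$. Step 1 of Appendix B gives $d(Y_1|\emptyset)=0$, and Step 2 above gives $d(Y_1|V)=d(S|V)=0$.

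The residual of $Y_2^\epsilon$ given $(S,V)$ is $bX_1+\sqrt{1-\epsilon}\,N_2'$. For $\epsilon<1-b^2$, its conditional law is that of $b(X_1+N_1)$ plus independent Gaussian noise. It is therefore white given $(S,\hat V)$. By (13), $d(Y_2^\epsilon|V)=0$. Thus (15) holds, and (16) is the assertion. ∎

## Appendix D: Proof of Proposition 4

The case $Q_2'=0$ is immediate, so let $Q_2'>0$. Since $a^2>1$, Proposition 2(a) applies. Whiteness of $Y^0$ and Fano's inequality give
$$I(S_2';W_1,Y_1|S_1)=o(n). \tag{17}$$

**Step 1: estimating $X_1$ without $S_2'$.** Define
$$O_t=\sqrt t\,Y^0+N',\qquad \mu_t=\mathbb E[Y^0|W_1,S,O_t],\qquad \bar\mu_t=\mathbb E[Y^0|W_1,S_1,O_t].$$
By (T4) and (17),
$$\frac n2\int_0^1\|\mu_t-\bar\mu_t\|^2dt=I(S_2';O_1|W_1,S_1)=o(n).$$
We can therefore choose $t=t_n\to0$ with $\mu_t\approx\bar\mu_t$.

Put $\Xi=aX_2+N_1$ and $\Omega=\sqrt t\,\Xi+N'$. Then $\mu_t=X_1+\mathbb E[\Xi|S,\Omega]$. Since $I(Y^0;\Omega|S)\le\frac{nt}2\|\Xi\|^2=o(n)$, the vector $Y^0$ is white given $(S,\Omega)$. Hence $\mathbb E[Y^0|S,\Omega]\approx0$. Also, $\mathbb E[X_1|S,\Omega]=\mathbb E[X_1|S]\approx0$. Subtracting gives $\mathbb E[\Xi|S,\Omega]\approx0$.

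Thus $X_1\approx\bar\mu_t$, which is a function of $J=(W_1,S_1,O_t)$.

**Step 2: $K=(J,Y_1)$ determines $W_2$.** By Step 1 and Proposition 2(a), both inputs are approximately functions of $K$. By (17), $S_2'$ is white given $K$. Take $Y_2^\epsilon$ as in Appendix C, with $\epsilon=1/2$. By (T2), $Y_2^\epsilon$ minus a function of $K$ is white given $K$, with power $Q_2'+1/2$. Fano's inequality and (T3) give
$$H(W_2|K)-o(n)\le I(W_2;Y_2|K)\le\eta H(W_2|K)+o(n)$$
with $\eta<1$. Hence $H(W_2|K)=o(n)$, and
$$h(Y_2|J,W_2)\ge h(Y_2|K)-H(W_2|K)=\tfrac n2\log\big(2\pi e(1+Q_2')\big)-o(n).$$

**Step 3: the rate bound.** Since $\mathbb E[X_2|S]\approx0$, we have $\|Y_2-b\bar\mu_t-cS_1\|^2\le1+P_2+Q_2'+o(1)$. This bounds $h(Y_2|J)$ by the maximum entropy inequality. Finally, $I(W_2;J)\le\frac{nt}2\|Y^0\|^2=o(n)$. Therefore
$$nR_2\le h(Y_2|J)-h(Y_2|J,W_2)+o(n)\le nC\Big(\frac{P_2}{1+Q_2'}\Big)+o(n).\qquad∎$$
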